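# Outer oracle complexity of composite minimization: two components versus three

Claude

*Autonomous unpublished manuscript*

**Abstract** We count separately the calls made to two black-boxes when a nearly critical point of $h\circ c$ is sought. Here $h:\Re^m\to\Re$ is convex and positively homogeneous, $c:\Re^n\to\Re^m$ has a Lipschitz Jacobian, and $c$ and its Jacobian are bounded on the initial level set. For accuracy $\varepsilon$ and large $n$, order $\varepsilon^{-2}$ evaluations of $c$ are necessary and sufficient. We ask how many subgradients of $h$ are needed by a method that stays within this order. For $m=2$, we show that $O(\log^2(1/\varepsilon))$ suffice. For every $m\ge3$ and large $n$, order $\varepsilon^{-2}$ are necessary, even if the method is randomized and $h$ is a norm. For $m=3$, Sagastizábal's composite bundle method, with suitable fixed parameters and all cuts kept, matches both bounds. The lower bound comes from a trade-off inequality between the two counts. For $m=3$ we also show that polynomially more evaluations of $c$ do buy polynomially fewer evaluations of $h$.

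**Keywords** Composite functions · Bundle methods · Oracle complexity · Lower bounds

**Mathematical Subject Classification** 90C26 · 90C60 · 49J52 · 65K10

## 1 Introduction and motivation

The cost of finding a nearly critical point of a nonsmooth function depends on how much of its structure is visible. For Lipschitz weakly convex functions given by one black-box, the optimal number of calls in high dimension is of order $\varepsilon^{-4}$ [7,15]. For a known convex function of a smooth mapping, linearizing the mapping as in [14] reduces this to $O(\varepsilon^{-2})$ [5,8], an order that is already necessary for smooth objectives [4].

The composite bundle method of Sagastizábal [17] works between these two situations. It addresses the problem

$$\min_{x\in\Re^n} f(x):=(h\circ c)(x),\tag{1}$$

with $c:\Re^n\to\Re^m$ smooth and $h:\Re^m\to\Re$ convex and positively homogeneous, through two black-boxes:

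- an *inner call* at $x$ returns $c(x)$ and the Jacobian $Dc(x)$;
- an *outer call* at $C$ returns $h(C)$ and some $G\in\partial h(C)$.

As stressed in [17, Sect. 7], cuts for $h$ remain valid when the iterate moves. This suggests that the cost of learning $h$ might be spread over many iterations, especially when $m$ is small. Yet the method makes an outer call at every iteration. We determine how far this can be improved for fixed $m$, up to logarithmic factors.

Let $N_c$ and $N_h$ be the numbers of inner and outer calls. For the class of Sect. 2, complexity is governed by one parameter $\kappa$, proportional to $\varepsilon^{-2}$. Our lower bounds hold for randomized methods and large $n$. Our upper bounds are deterministic and hold for all $n$. Order $\kappa$ inner calls are necessary for every $m$, and we prove the following.

- If $m=2$, then $N_c=O(\kappa)$ and $N_h=O(\log^2\kappa)$ can be achieved together (Theorem 1).
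- If $m\ge3$, every method satisfies $N_c(N_h+1)^{m-2}\ge(c_0\kappa)^{m-1}$, for an absolute constant $c_0>0$ (Theorem 2). In particular, $N_c=O(\kappa)$ forces $N_h=\Omega(\kappa)$.
- For $m=3$ this last bound is attained by the method in [17], with suitable parameters and no bundle compression (Proposition 1). For each fixed $m\ge4$ it is tight up to a factor $\log\kappa$.
- If $m=3$ and $O(\kappa^{1+\alpha})$ inner calls are allowed, with $0\le\alpha<1$, the number of outer calls needed is $\Omega(\kappa^{1-\alpha})$ and $O(\kappa^{1-\alpha/5})$ (Theorems 2 and 3).

Thus the outer cost of the composite bundle method can be reduced exponentially for two components. For three, its order cannot be reduced without increasing the order of the inner cost.

Separate counts for two black-boxes are familiar for convex sums [11,13]. Another related line of work concerns functions of few variables. In one variable, logarithmically many calls locate a nearly critical point [6,16]. For smooth functions on a cube of fixed dimension, polynomially fewer than $\varepsilon^{-2}$ suffice [3,18], and $O(\varepsilon^{-1/2})$ suffice on a square [10]. These results do not settle our question. Although $h$ has few variables, the range of $c$ is unknown and has to be explored through $\Re^n$.

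Section 2 defines the class, and Sect. 3 collects estimates for the linearized problem. The method for two components is stated in Sect. 4 and analyzed in Sect. 5. Section 6 contains the lower bound, and Sect. 7 the exchange of outer calls for inner ones. We end with comparisons and open questions.

## 2 Composite functions in the class

We write $|\cdot|$ for Euclidean and operator norms, and $\mathbb B$ for closed unit balls. Given $L,\beta,R>0$, an instance $(h,c)$ with starting point $\bar x$ belongs to our class if $h$ is convex, positively homogeneous and $L$-Lipschitz, $Dc$ is $\beta$-Lipschitz, and

$$|c(x)|\le R,\qquad |Dc(x)|^2\le2\beta R\qquad\text{whenever } f(x)\le f(\bar x).\tag{2}$$

If $|c|\le R$ everywhere, the second bound follows from Landau's inequality.

With $\mathcal K:=\partial h(0)\subset L\mathbb B$, we have $h(C)=\max_{G\in\mathcal K}G^\top C$, and $\partial h(C)$ is the set of maximizers. Also, $\partial f(x)=Dc(x)^\top\partial h(c(x))$. The linearization $c_x(d):=c(x)+Dc(x)d$ satisfies

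$$|c(x+d)-c_x(d)|\le\beta|d|^2/2.\tag{3}$$

**Example 1** (*worst-case weights*) Let the components of $c$ be $m$ criteria, and let $\mathcal K$ be a compact convex set of admissible weights. An outer call solves a linear problem over $\mathcal K$. If $\mathcal K$ is the projection of a large feasible set, this can be expensive even for $m=2$. □

We call $x$ an *$\varepsilon$-solution* if some $G\in\mathcal K$ satisfies

$$f(x)-G^\top c(x)\le\varepsilon^2/(L\beta),\qquad |Dc(x)^\top G|\le\varepsilon.\tag{4}$$

This is the certificate given by the stopping test in [17]. By (3), it implies

$$f(y)\ge f(x)-\varepsilon^2/(L\beta)-\varepsilon|y-x|-L\beta|y-x|^2/2\quad\text{for all }y.$$

Hence the minimizer of $f+L\beta|\cdot-x|^2$ lies within $3\varepsilon/(L\beta)$ of $x$, and $f$ has there a subgradient of norm at most $6\varepsilon$. We call $x$ a *weak $\varepsilon$-solution* if some point has these two properties. Our methods return $\varepsilon$-solutions. Our lower bounds hold even for weak ones, so they also cover the usual criterion based on the Moreau envelope.

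A method knows $m,n,L,\beta,R,\varepsilon$, and only its black-box calls are counted. We put

$$\kappa:=L^2\beta R/\varepsilon^2$$

and assume $\kappa\ge2$. Rescaling $h$, $c$ and $x$ shows that parameter choices with the same $\kappa$ are equivalent. Except in Sect. 6, we take

$$L=\beta=1,\qquad\varepsilon=60,\qquad R=3600\kappa.$$

## 3 Linearized problem and outer cuts

By minimax duality,

$$V(x):=\min_d\{h(c_x(d))+|d|^2\}=\max_{G\in\mathcal K}\{G^\top c(x)-\tfrac14|Dc(x)^\top G|^2\}.\tag{5}$$

The procedure $\mathtt{Prox}(x)$ computes $d$ with $|d|\le|Dc(x)|$ and

$$v:=h(c_x(d))+|d|^2\le V(x)+1.$$

If $f(x)-v\le800$, it *accepts* $x$, and the whole method stops with output $x$. Otherwise it returns $x^+:=x+d$.

**Lemma 1** (One linearized step)

*(i) $\mathtt{Prox}(x)$ needs one inner call and $O(m\log(2+|Dc(x)|))$ outer calls.*

*(ii) An accepted point is an $\varepsilon$-solution. If $x$ is not accepted, then $f(x^+)\le\min\{V(x)+1,f(x)-800\}$.*

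*(iii) Suppose that*

$$|Dc(x)^\top\Gamma|\le16\quad\text{for some }|d^*|\le1\text{ and }\Gamma\in\partial h(c_x(d^*)).\tag{6}$$

*Then $\mathtt{Prox}(x)$ accepts $x$, or $\mathtt{Prox}(x^+)$ accepts $x^+$.*

*Proof* The minimizer in (5) lies in the ball of radius $|Dc(x)|$ of the row space of $Dc(x)$. On this ball the minimand varies by $O(|Dc(x)|^2)$. For a convex function varying by $M$ on a convex body of dimension at most $m$, the center of gravity method reaches accuracy 1 in $O(m\log(2+M))$ calls [2, Thm. 2.1]. This gives (i).

If $x$ is accepted, the maximizer $G$ in (5) satisfies
$$f(x)-G^\top c(x)+\tfrac14|Dc(x)^\top G|^2\le801,$$
which implies (4). Otherwise $f(x^+)\le v$, by (3). This gives (ii).

Under (6) we have $V(x)\le\Gamma^\top c(x)+17$. Therefore
$$\Gamma^\top c(x)-16|d|+|d|^2\le v\le\Gamma^\top c(x)+18,$$
and $|d|\le18$. It follows that $\Gamma^\top c(x^+)\ge\Gamma^\top c(x)-450$ and $|Dc(x^+)^\top\Gamma|\le34$. By (5), $f(x^+)-V(x^+)\le18+450+289<800$. □

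Since $|f|\le R$ on the initial level set, repeating $\mathtt{Prox}$ gives an $\varepsilon$-solution with $O(\kappa)$ inner and $O(m\kappa\log\kappa)$ outer calls.

The benefit of storing cuts is measured by the next lemma. It is a classical packing argument from polyhedral approximation [1,9,12].

**Lemma 2** (Number of deep cuts) *Fix $m$ and let $0<a\le R$. Consider a sequence with $|C^i|\le2R$, $G^i\in\partial h(C^i)$, and $h(C^j)-G^{i\top}C^j>a$ for all $i<j$. Its length is $O((R/a)^{(m-1)/2})$.*

*Proof* After discarding the first term, $u^i:=C^i/|C^i|$ is well defined. For $i<j$,
$$(G^j-G^i)^\top u^j>a/(2R),\qquad (G^i-G^j)^\top u^i\ge0.$$
Put $t:=\sqrt{a/(2R)}$. From $|p+q|^2\ge4p^\top q$, the points $G^i+u^i$ are more than $2t$ apart. Each is at distance exactly 1 from $\mathcal K$. The balls of radius $t$ around them are thus disjoint and contained in $\{1-t\le\operatorname{dist}(\cdot,\mathcal K)\le1+t\}$. By Steiner's formula this set has volume $O(t)$. □

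Now consider Algorithm 1 of [17] with $M_k=0$, $\mu_\ell=4$, $m_1=1/2$, $m_2=1/4$, stopping tolerance 900, and no compression. Let $\check h\le h$ be the maximum of the stored linear functions. At a center $x$, the algorithm minimizes $\check h(c_x(d))+2|d|^2$. The solution is $d=-Dc(x)^\top\hat G/4$, for an aggregate $\hat G\in\mathcal K$. With $\hat e:=f(x)-\hat G^\top c(x)\ge0$, the predicted decrease is
$$\delta:=f(x)-\check h(c_x(d))-2|d|^2=\hat e+2|d|^2.$$

The algorithm stops if $\max(\hat e,4|d|^2)\le900$, which implies (4). Otherwise it stores a cut at $c_x(d)$, and the step is null if $h(c_x(d))>f(x)-\delta/2$. A step that is not null is serious, and moves the center to $x+d$, provided that $\Gamma^\top[c_x(d)-c(x+d)]\ge-\delta/4$ for the computed $\Gamma\in\partial h(c(x+d))$.

**Proposition 1** (Composite bundle with all cuts) *For fixed $m$, this algorithm finds an $\varepsilon$-solution with $O(\kappa)$ inner and $O(\kappa+\kappa^{(m-1)/2})$ outer calls.*

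*Proof* The last test always holds, by (3) and $|d|^2/2\le\delta/4$. Before termination, $\delta>450$. Each serious step lowers $f$ by at least $\delta/4$, so there are $O(\kappa)$ of them. A null step needs no inner call. At such a step, $C=c_x(d)$ satisfies $h(C)-\check h(C)>225$ and $|C|\le R+|Dc(x)|^2/4\le2R$. Lemma 2 applies. □

## 4 A method for two components

Let $m=2$. The method runs in phases. A phase starts at a point $x_0$ with $f(x_0)\le f(\bar x)$ and $|f(x_0)|\ge10$. Set

$$\tau_0:=f(x_0)+1,\qquad\tau_*:=\tau_0-|\tau_0|/2,\qquad\sigma:=\operatorname{sign}\tau_0.$$

Let $u(\theta)$ be the rotation of $c(x_0)/|c(x_0)|$ through the angle $\theta$, and put $H(\theta):=h(u(\theta))$. Angles range over $\Re$ and are not reduced modulo $2\pi$.

The phase generates points $x_k$ and decreasing levels $\tau_k$. With $D_k:=Dc(x_k)$, define

$$\omega_k(G):=G^\top c(x_k)-\tfrac1{16}|D_k^\top G|^2,\qquad W_k:=\{G\in3\mathbb B:\omega_k(G)\ge\tau_k\},$$

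$$w_k(\theta):=\min_{G\in W_k}G^\top u(\theta),\tag{7}$$

where $w_k=+\infty$ if $W_k$ is empty. Given $x_k$ and $\tau_k$, these objects require no outer call.

The index $k$ is *regular* if $\omega_k>\tau_k$ somewhere in $3\mathbb B$. In this case we put
$$d_k(\theta):=-D_k^\top G/8,$$
for a minimizer $G$ in (7). The choice of $G$ is immaterial: two minimizers with different values of $D_k^\top G$ would have their midpoint in the interior of $W_k$. By compactness, $w_k$ and $d_k$ are continuous.

If $w_k(\theta)>H(\theta)$, then $u(\theta)$ separates $\mathcal K$ from $W_k$, and this certifies that $V(x_k)\le\tau_k$. After a single outer call, the method joins arcs of the functions $w_k$ into a *profile* $r$ that starts above $H$. If the profile also ends above $H$, the last iterate is useful. If not, the relative gap between $r$ and $H$ has a local maximum, and a line search locates it.

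**Algorithm 1** (ONE PHASE)

**Step 0 (Initialization)** Obtain $H(0)$ and $\Gamma_0\in\partial h(u(0))$. Set $k=0$, $\theta_0=0$ and $r(0)=H(0)+1/(2|c(x_0)|)$. At iteration $k$, the profile is defined on the closed interval between $0$ and $\theta_k$.

**Step 1 (Exit test)** Go to Step 4 if $\tau_k\le\tau_*$, or $k$ is not regular, or $|d_k(\theta)|<1$ for all $\theta$, or $r(\theta_k)=-3$.

**Step 2 (Profile update)** If $|d_k(\theta_k)|\ge1$, let $a=b=\theta_k$. Otherwise let $(a,b)$ be the component of $\{|d_k|<1\}$ containing $\theta_k$, which is bounded by periodicity. We describe the case $\theta_k\ge0$; for $\theta_k<0$ the rules are mirrored.

- *Restart*, if $a\le0$ and $w_k(0)>H(0)$. Take a minimizer $G_k$ in (7) for $\theta=0$ and put $z_k:=\sigma(w_k(0)\Gamma_0-H(0)G_k)$. Set $\theta_{k+1}=b$ if $z_k^\top u(\pi/2)\le0$, and $\theta_{k+1}=a$ otherwise. The new profile is $w_k$.
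- *Retreat*, if $a>0$ and $w_k(a)\ge r(a)$. Set $\theta_{k+1}=a$ and restrict $r$ to $[0,a]$.
- *Advance*, in all other cases. Let $\xi$ be the last point of $(\max(a,0),\theta_k)$ where $w_k=r$. Keep $r$ on $[0,\xi]$, set $r=w_k$ on $[\xi,b]$, and set $\theta_{k+1}=b$.

**Step 3 (Inner step)** With $d=d_k(\theta_{k+1})$, set $x_{k+1}=x_k+d$ and $\tau_{k+1}=\tau_k-|d|^2$. Make an inner call at $x_{k+1}$, increase $k$, and loop to Step 1.

**Step 4 (Line search)** Evaluate $H(\theta_k)$. If $r(\theta_k)>H(\theta_k)$, return the index $k$.

Otherwise let $0=\xi_0,\dots,\xi_s=\theta_k$ be the successive breakpoints of the profile, with $r=w_{k_i}$ between $\xi_{i-1}$ and $\xi_i$. Define the *gap* as $\Delta:=(r-H)/|r|\in(0,+\infty]$ where $r>H$, and as $0$ elsewhere. Find $i<s$ such that $\Delta(\xi_i)$ is positive and at least the gap at the neighbouring breakpoints. Return $k_{i+1}$ and, if $i>0$, also $k_i$.

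We shall see that $\Delta(\xi_0)>0=\Delta(\xi_s)$ in this search. Add a fictitious breakpoint with index $-1$ and gap $0$, and start from the triple $(-1,0,s)$. Bisect the longer side of the triple, and keep a triple whose middle gap is largest. This finds $i$ with $O(\log(s+1))$ outer calls.

## 5 Complexity results for two components

For regular $k$, Slater's condition holds in (7). Let $G$ be a minimizer, $d=d_k(\theta)$, and $Q:=\nabla\omega_k(G)=c_{x_k}(d)$. Then

$$u(\theta)=\gamma Q-\nu G,\qquad\omega_k(G)=G^\top Q+4|d|^2,\tag{8}$$

for some $\gamma,\nu\ge0$. Moreover, $\omega_k(G)=\tau_k$ if $\gamma>0$, and $|G|=3$ if $\nu>0$.

**Lemma 3** (Shape of the profile) *Algorithm 1 is well defined. Whenever it reaches Step 1, $r$ is continuous and the following holds.*

*(i) $r(0)>H(0)$, and $w_k(\theta_k)\ge r(\theta_k)$. The last inequality is strict unless $r(\theta_k)=-3$.*

*(ii) If $\theta_k\ne0$, the profile has $s\le k$ pieces. Each $k_i$ is regular, and $|d_{k_i}|\le1$ on the $i$th piece. For $1\le i<s$, we have $w_{k_i}\le r$ in a neighbourhood of $\xi_i$.*

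*(iii) If $\theta_k\ne0$, then $z_{k_1}^\top u(\theta)\ge0$ for small $\theta$ of sign opposite to that of $\theta_k$.*

*Proof* For $k=0$, every $G\in W_0$ has $G^\top c(x_0)\ge f(x_0)+1$, which gives (i).

Suppose the statements hold for $k$ and Step 2 is entered, with $\theta_k\ge0$. Then $w_k(\theta_k)>r(\theta_k)$. If $\theta_k=0$, a restart occurs. In an advance, the failure of the two other rules gives $w_k<r$ at $\max(a,0)$. Hence $\xi$ exists, and the new profile is at least the old one near $\xi$. This preserves (ii), which is immediate for the two other rules.

Item (iii) needs checking only after a restart. Since $z_k^\top u(0)=0$, we have $z_k^\top u(\theta)=z_k^\top u(\pi/2)\sin\theta$, and the choice of $\theta_{k+1}$ gives the claim.

For (i), put $\theta=\theta_{k+1}$. In all cases the new profile satisfies $r(0)>H(0)$ and $-3\le r(\theta)\le w_k(\theta)$. Also, $|d|\ge1$ in Step 3. If $\gamma=0$ in (8), then $w_k(\theta)=-3$ and there is nothing more to prove. Otherwise, (3) shows that every $G'\in W_{k+1}$ satisfies
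$$G'^\top Q\ge G'^\top c(x_{k+1})-\tfrac32|d|^2\ge\tau_k-\tfrac52|d|^2>\tau_k-4|d|^2=G^\top Q.$$
In addition, $\nu(G'-G)^\top G\le0$. By (8), $(G'-G)^\top u(\theta)>0$, so $w_{k+1}(\theta)>w_k(\theta)$. □

Call an index $j$ *useful* if $V(x_j)\le\tau_*$, or if (6) holds at $x_j$.

**Lemma 4** (Descent or tangency)

*(i) Let $\lambda\in[1/2,2]$. If $j$ is not regular, or if $H(\theta)\le\lambda w_j(\theta)$ for some $\theta$, then $V(x_j)\le\lambda\tau_j$.*

*(ii) Suppose $j$ is not useful. Then $j$ is regular. At every $\theta$ with $w_j(\theta)\ge H(\theta)$ we have $\sigma w_j(\theta)>0$. Moreover, for $\lambda:=H(\theta)/w_j(\theta)$, the function $H-\lambda w_j$ does not have a local minimum at $\theta$.*

*Proof* Let $\Gamma\in\mathcal K$, so that $|\Gamma/\lambda|\le2$. If $\omega_j(\Gamma/\lambda)>\tau_j$, then $\Gamma/\lambda$ is interior to $W_j$. In that case $j$ is regular and $\lambda w_j<\Gamma^\top u\le H$ at all angles. Under the assumption in (i) we therefore have $\omega_j(\Gamma/\lambda)\le\tau_j$, that is,
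$$\Gamma^\top c(x_j)-|D_j^\top\Gamma|^2/(16\lambda)\le\lambda\tau_j.$$
Since $16\lambda\ge4$, (5) gives (i).

For (ii), let $\rho=1/2$ if $\sigma=1$, and $\rho=2$ otherwise. Then $\rho\tau_j\le\rho\tau_0\le\tau_*$. By (i), $j$ is regular and $H>\rho w_j$ everywhere. Where $w_j\ge H$, this implies $\sigma w_j>0$ and $\lambda\in[1/2,2]$.

Suppose $H-\lambda w_j$ has a local minimum at $\theta$. Its value there is zero. The convex, positively homogeneous function
$$C\mapsto h(C)-\lambda\min_{G\in W_j}G^\top C$$
then has a local minimum at $u(\theta)$. Hence $\Gamma=\lambda G$ for some $\Gamma\in\partial h(u(\theta))$ and some minimizer $G$ in (7). As $|G|\le2$, we have $\nu=0$ in (8). So $Q$ is a positive multiple of $u(\theta)$, and
$$\Gamma\in\partial h(c_{x_j}(d_j(\theta))),\qquad|D_j^\top\Gamma|=8\lambda|d_j(\theta)|.$$
If $|d_j(\theta)|\le1$, this is (6), a contradiction. □

The last step uses $|d_j(\theta)|\le1$. The final assertion of Lemma 4(ii) must therefore be narrowed: **it is claimed only at angles with $|d_j(\theta)|\le1$**. It is applied below only at such angles.

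**Lemma 5** (Outcome of a phase) *One of the indices returned by Algorithm 1 is useful.*

*Proof* We start with an observation. If $j$ is not useful, Lemma 4(ii) shows that the gap formed with $w_j$ is finite and continuous, and equals $\sigma(1-H/w_j)$ where positive. At a positive local maximum $\theta^*$ of this gap, $H\ge\lambda w_j$ holds nearby, with $\lambda=H(\theta^*)/w_j(\theta^*)$. The same reasoning applies to $r$, on pieces whose indices are not useful.

Suppose first that $r(\theta_k)>H(\theta_k)$ and that $k$ is not useful. Then $k$ is regular and $w_k(\theta_k)>H(\theta_k)$. Lemma 4(i) with $\lambda=1$ gives $\tau_k>\tau_*$. Also $r(\theta_k)>-1$. The exit in Step 1 therefore occurred because $|d_k|<1$ everywhere. The gap formed with $w_k$ is periodic, so it attains a positive maximum. This contradicts Lemma 4(ii).

In the other case $\theta_k\ne0$, by Lemma 3(i); say $\theta_k>0$. Suppose no returned index is useful. Then $\Delta$ is continuous on the pieces adjacent to $\xi_i$. Its maximum over these pieces is positive. By the choice of $i$, it is attained at some $\theta^*\in(\xi_{i-1},\xi_{i+1})$ if $i>0$, and at some $\theta^*\in[0,\xi_1)$ if $i=0$. Put $\lambda=H(\theta^*)/r(\theta^*)$.

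If $\theta^*>0$, Lemma 3(ii) provides a returned index $j$ such that $|d_j(\theta^*)|\le1$ and $w_j\le r$ near $\theta^*$, with equality at $\theta^*$. Since $\lambda>0$, we get $H\ge\lambda r\ge\lambda w_j$ near $\theta^*$, contradicting Lemma 4(ii).

If $\theta^*=0$, let $j=k_1$. Then $|d_j(0)|\le1$, and $H\ge\lambda w_j$ just to the right of $0$. Just to the left, Lemma 3(iii) gives
$$H(\theta)-\lambda w_j(\theta)\ge(\Gamma_0-\lambda G_j)^\top u(\theta)=z_j^\top u(\theta)/|w_j(0)|\ge0.$$
This is the same contradiction. □

**Theorem 1** (Two components) *Let $m=2$. For every $n$, a deterministic method finds an $\varepsilon$-solution of every instance in the class with $O(\kappa)$ inner calls and $O(\log^2\kappa)$ outer calls.*

*Proof* Start at $\bar x$. If the current point $x_0$ has $|f(x_0)|<10$, apply $\mathtt{Prox}$. Unless it accepts, the new value is below $-10$.

Otherwise run Algorithm 1. For each returned index $j$, apply $\mathtt{Prox}$ to $x_j$ and then to $x_j^+$. If no point is accepted, Lemmas 1 and 5 show that the best $x_j^+$ satisfies
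$$f(x_j^+)\le\tau_*+1\le f(x_0)-|f(x_0)|/4.$$
It becomes the current point.

All current points lie in the initial level set, where $|f|\le R$. Positive values decrease geometrically, and negative values grow geometrically in modulus. Hence there are $O(\log R)$ phases, and their numbers $|\tau_0|$ add up to $O(R)$.

Each inner step has $|d|\ge1$, so a phase has at most $|\tau_0|/2+1$ of them. This gives the inner count.

Within a phase, the steps before the last have total length at most $|\tau_0|/2$, and each step satisfies $|d|\le3|D_k|/8$. All Jacobians therefore have norm $O(R)$, even at iterates outside the level set. By Lemma 1(i) and the cost of Step 4, a phase uses $O(\log R)$ outer calls. □

## 6 Lower bounds for three or more components

We use a randomly rotated chain, a device taken from [4,19]. Some links of our chain are locked. The inner black-box reveals a locked link only when it is called near a hidden point, the *key*. The outer function has a small dent that leads to the key. A method must either inspect the dent or search for the key with inner calls.

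Let $q=m-1\ge2$. Fix integers $A,P\ge1$ and put $T=AP$. In this section all implied constants are absolute. All auxiliary functions are $C^\infty$ and have fixed one-dimensional profiles.

### 6.1 Keys and outer function

Follow a serpentine path through $P$ nodes of a square grid of mesh $9A$ in $\Re^2\subset\Re^q$. This gives points $p_1,\dots,p_T$ with
$$|p_{i+1}-p_i|\le9,\qquad|p_i|\le13A\sqrt P,$$
such that the points with *locked* indices $j\in\{A,2A,\dots,PA\}$ are at least $9A$ apart. For locked $j$, the balls $Y_j:=p_j+4A\mathbb B$ are disjoint. They lie in $\{|y|<\varrho/2\}$, where $\varrho:=40A\sqrt P$. Note that

$$\sqrt T\le\varrho\le40T,\qquad\varrho^2/A=1600\,T.\tag{9}$$

Draw the keys $a_j$ independently and uniformly from $p_j+(A/32)\mathbb B$.

Take $\varphi$ with $0\le\varphi'\le1/8$, $\varphi'=1/8$ on $[0,2]$, and $\varphi=0$ on $[3,\infty)$. Define
$$\psi(y):=\sum_{j\text{ locked}}A\,\varphi(|y-a_j|/A).$$
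The $j$th term is supported inside $Y_j$. The function $\psi$ is $\frac18$-Lipschitz, with $-A\le\psi\le0$. Away from the keys, $\nabla^2\psi\succeq-O(1/A)I$.

Let $\Theta:=K_2T$, where $K_2$ is a large absolute constant. For $C=(C',C_m)\in\Re^q\times\Re$, put

$$h(C):=|C|\,\bigl(1+\psi(\varrho C'/C_m)/\Theta\bigr),\tag{10}$$

with $h(C)=|C|$ when $C_m=0$.

**Lemma 6** (The outer function is a norm) *For large $K_2$, $h$ is a norm, and $|C|/2\le h(C)\le|C|$.*

*Proof* Only convexity needs proof. The Hessian of $\sqrt{1+|\xi|^2}$ is at least $2^{-3/2}I$ on $\mathbb B$. The difference between $h(\xi,1)$ and this function is supported in $\mathbb B/2$. Outside a finite set, its Hessian is at least $-O(\varrho^2/A+\varrho+A)\Theta^{-1}I$, which is $-O(1/K_2)I$ by (9). Thus $h(\cdot,1)$ is convex on lines missing that finite set, and on all lines by continuity.

By homogeneity and symmetry, $h$ is convex on both open half-spaces $\pm C_m>0$. It equals $|\cdot|$ near each nonzero point with $C_m=0$. It is therefore convex on lines missing the origin, and hence everywhere. □

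The outer black-box returns the subgradient of least norm. At $C=0$ this is $0$.

### 6.2 Inner mapping

We choose the following auxiliary functions.

- $\mathrm{on}:\Re\to[0,1]$ vanishes on $[-1,1]$ and equals 1 outside $(-2,2)$.
- $b$ is odd and nondecreasing, vanishes on $[-\frac12,\frac12]$, has $b'\ge1$ on $[1,2]$, and is constant on $[3,\infty)$.
- $\chi$ is radial and radially nonincreasing, equals 1 on $\mathbb B$, vanishes outside $2\mathbb B$, and has $|\nabla\chi|\le2$.

Let $g_j(y):=\chi(2(y-a_j))$ for locked $j$, and $g_i:=1$ for the other indices. For $y\in\Re^q$ and $t\in\Re^T$, define
$$p(t):=p_1+\sum_{i<T}\mathrm{on}(t_i)(p_{i+1}-p_i),\qquad N(t):=\sum_i\mathrm{on}'(t_i)^2,$$
$$S(y,t):=\sqrt{(A+N(t))^2+|y-p(t)|^2},$$
$$F(y,t):=S(y,t)-\sum_{i=1}^T\Bigl[\Lambda b(t_i)+\bigl(\mathrm{on}(t_{i+1})+\gamma\,\mathrm{on}(t_{i-1})g_i(y)\bigr)\arctan t_i\Bigr].\tag{11}$$
Here $\mathrm{on}(t_0):=1$, $\mathrm{on}(t_{T+1}):=0$ and $\gamma:=10^{-3}$.

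**Lemma 7** (Properties of the chain) *For a suitable absolute constant $\Lambda$, the following holds.*

*(i) $F=|y|+O(T)$, $|\partial F/\partial t_i|=O(1)$, $|\nabla^2F|=O(1)$, and $|\nabla_yF-\nabla_yS|\le1/100$.*

*(ii) If $|t_T|<2$, one of two cases occurs. Either some $i$ has $|t_i|\le2$ and $\partial F/\partial t_i\le-\gamma/2$, or $N(t)=0$, $p(t)=p_j$ and $y\ne a_j$ for a locked $j$.*

*(iii) Suppose $|t_i|<1/2$ for all $i>J$. Near $(y,t)$, $F$ is unchanged if $t_i$ is replaced by $0$ for all $i>J+1$. If $J+1$ is locked and $|y-a_{J+1}|>1$, then $t_{J+1}$ can be replaced by $0$ as well.*

*Proof* Write $S=|E|$ with $E=(A+N,y-p)$, and let $e=E/S$. The column $\partial E/\partial t_i$ has norm $O(|\mathrm{on}'(t_i)|)$. Thus $|\partial S/\partial t_i|=O(1)$ and $|DE|^2=O(1+N)=O(S)$. In
$$\nabla^2S=DE^\top(I-ee^\top)DE/S+e^\top D^2E,$$
the first term is therefore bounded. The second is diagonal with bounded entries.

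Each term of the sum in (11) involves only three consecutive coordinates of $t$. At each $y$, at most one $g_j$ is not locally constant, and $|\nabla g_j|\le4$. These facts give (i).

Choose $\Lambda$ so that $\partial F/\partial t_i\le-1$ whenever $1\le|t_i|\le2$. For $|t_i|<1$,
$$\partial F/\partial t_i\le-\tfrac12\bigl(\mathrm{on}(t_{i+1})+\gamma\,\mathrm{on}(t_{i-1})g_i(y)\bigr).$$
Suppose the first case in (ii) fails. Then no $|t_i|$ lies in $[1,2]$, so $|t_T|<1$. Moreover, $|t_i|<1$ implies $|t_{i+1}|<1$ for $i<T$. If $j$ is the first index with $|t_j|<1$, we obtain $N=0$, $p=p_j$ and $g_j(y)<1$. This is the second case.

In (iii), the indicated coordinates enter (11) only through expressions that vanish both before and after the replacement. □

Let $x=(y,z)\in\Re^q\times\Re^{n-q}$ and $\bar x=0$. Independently of the keys, draw a matrix $U$ with $T$ orthonormal columns in $\Re^{n-q}$, uniformly at random. Put $\zeta:=K_1\sqrt T$, where the absolute constant $K_1\ge1$ is chosen before $K_2$. Define
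$$t(z):=\chi(z/\zeta)U^\top z,\qquad\eta(x):=\chi(z/\zeta)\chi(y/\varrho)\,y,$$
$$s(x):=F(y,t(z))+\gamma|z|^2/16,\qquad c(x):=(\Theta+s(x))\frac{(\eta(x),\varrho)}{|(\eta(x),\varrho)|}.$$
For large $K_2$ we have $\Theta+s>0$, and (10) gives

$$f=(\Theta+s)\bigl(1+\psi\circ\eta/\Theta\bigr).\tag{12}$$

**Lemma 8** (The composite instance) *For suitable $K_1,K_2$, every such instance belongs to the class with $L=1$, $\beta=O(1)$ and $R=O(T)$, and $f$ is coercive. Wherever $|t_T(z)|<2$, all subgradients of $f$ have norm at least $\gamma/8$.*

*Proof* We have $|Dt|=O(1)$, $|D^2t|=O(1/\zeta)$ and $|\nabla_tF|=O(\sqrt T)$. Hence
$$s=|y|+\gamma|z|^2/16+O(T),\qquad|\nabla s|=O(\sqrt T+|z|),\qquad|\nabla^2s|=O(1).$$

The unit vector in the definition of $c$ is constant outside $\Sigma:=\{|y|\le2\varrho,\ |z|\le2\zeta\}$. By (9), its first and second derivatives are $O(T^{-1/2})$ and $O(T^{-1})$. On $\Sigma$ we have $|s|=O(T)$ and $|\nabla s|=O(\sqrt T)$. It follows that $|D^2c|=O(1)$ everywhere.

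By (12), $f$ is coercive, and on the initial level set $|c|=\Theta+s\le2f(0)=O(T)$. There $|z|^2=O(T)$, and so $|Dc|^2=O(T)$. This proves membership in the class.

By the product rule, every subgradient of $f$ is a multiple, by a factor of at least $1/2$, of a vector
$$v\in\nabla s+\lambda\,\partial(\psi\circ\eta),\qquad\lambda:=\frac{\Theta+s}{\Theta+\psi\circ\eta},$$
where $\partial$ is the Clarke subdifferential. The second term vanishes outside $\Sigma$. On $\Sigma$, $\lambda\in[3/4,5/4]$ for large $K_2$. We show that $|v|\ge\gamma/4$.

If $|z|\ge\zeta$, we use $|D_z\eta|=O(\varrho/\zeta)=O(\sqrt T)$. The $z$-part of $v$ has norm at least $\gamma\zeta/8-O(\sqrt T)$, with a constant independent of $K_1$. This exceeds 1 for large $K_1$.

Now let $|z|<\zeta$. Then $t=U^\top z$, and $\eta$ does not depend on $z$. In the first case of Lemma 7(ii), the component of $v$ along the $i$th column of $U$ is at most $-\gamma/2+\gamma t_i/8\le-\gamma/4$.

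In the second case, $S=\sqrt{A^2+|y-p_j|^2}$ and $y\ne a_j$. There are two possibilities.

- If $|y-a_j|>2A$, then $|\nabla_yS|\ge1/\sqrt2$. The map $y\mapsto\chi(y/\varrho)y$ is 4-Lipschitz, so
$$|v|\ge1/\sqrt2-5/8-1/100>1/20.$$
- If $|y-a_j|\le2A$, let $e=(y-a_j)/|y-a_j|$. Here $\eta=y$ and $\nabla\psi=e/8$. By convexity of $S$ in $y$, $e^\top\nabla_yS(y,t)\ge e^\top\nabla_yS(a_j,t)\ge-1/32$. Hence
$$|v|\ge3/32-1/32-1/100>1/20.\qquad\square$$

### 6.3 Information gathered by a method

Consider a method making at most $N_c$ inner and $N_h$ outer calls. An inner call at $(y,z)$ *hits* key $j$ if $|y-a_j|\le1$. We define a counter $J$, initially $0$. While $J<T$, an inner call increases $J$ by one if $J+1$ is not locked, or if the call hits key $J+1$.

**Lemma 9** (Links cannot be skipped) *Let $n-q-T\ge32\zeta^2\log(20T(N_c+1))$. With probability at least $9/10$, either the counter reaches $T$ or the output satisfies $|t_T|<1/2$.*

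*Proof* Fix the keys and the random seed of the method. In an auxiliary run, answer each inner call with $t_i$ replaced by $0$ for all $i$ above the updated counter.

This run exposes the columns of $U$ one at a time. Given its past and the first $J$ columns, each later column is uniform on the unit sphere of a subspace of dimension at least $n-q-T$. Since $|\chi(z/\zeta)z|\le2\zeta$, the standard bound on spherical caps gives, for the next query or the output, and for $i>J$,
$$\Pr(|t_i|\ge1/2)\le2\exp\bigl(-(n-q-T)/(32\zeta^2)\bigr).$$
With probability at least $9/10$, none of these at most $T(N_c+1)$ events occurs. By Lemma 7(iii), the auxiliary and true runs then coincide. □

**Lemma 10** (Cost of the keys) *Let $\pi_0:=(32/A)^q$. If $N_h+8\pi_0N_c\le P/2$, the probability that all keys are hit is at most $1/4$.*

*Proof* An outer call at $C$ *inspects* $j$ if $C_m\ne0$ and $\varrho C'/C_m\in Y_j$. An inner call *visits* $j$ if $y\in Y_j$. Each call inspects or visits at most one index. Put $M=\lfloor1/(8\pi_0)\rfloor$. Call $j$ *lucky* if its key is hit during one of the first $M$ visits to $j$, before any inspection of $j$.

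Fix the seed, $U$ and the other keys. Consider the run in which $g_j$ and the $j$th term of $\psi$ are replaced by zero. It does not depend on $a_j$. Its queries agree with the true ones up to and including the first call that hits or inspects $j$. Each of its first $M$ visits to $j$ is within distance 1 of $a_j$ with probability at most $\pi_0$. So $j$ is lucky with probability at most $1/8$.

By Markov's inequality, fewer than $P/2$ indices are lucky with probability at least $3/4$. Any other index whose key is hit has been inspected, or has been visited more than $M$ times. There are at most $N_h+N_c/(M+1)\le P/2$ such indices. □

**Theorem 2** (Trade-off between the black-boxes) *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\kappa\ge1/c_0$ and $n\ge m+c_0^{-1}\kappa\log(\kappa(N_c+1))$. Suppose a randomized method makes at most $N_c$ inner and $N_h$ outer calls. Suppose also that, on every instance in the class with dimensions $m,n$, it returns a weak $\varepsilon$-solution with probability at least $1/2$. Then $N_c\ge c_0\kappa$. If $m\ge3$, then also*

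$$N_c\,(N_h+1)^{m-2}\ge(c_0\kappa)^{m-1}.\tag{13}$$

*For (13) it suffices to consider instances in which $h$ is a norm, $c$ is $C^\infty$, and $f$ is coercive.*

*Proof* Let $m\ge3$. Use the instances above, with a small absolute constant as the accuracy. By Lemma 8 and the Lipschitz continuity of $t$, every weak solution has $|t_T|\ge1$. These instances have complexity parameter at most $KT$, for an absolute $K\ge1$. After rescaling, they belong to the given class whenever $KT\le\kappa$.

For $A\le\kappa/K$, take $P=\lfloor\kappa/(KA)\rfloor\ge\kappa/(2KA)$. For small $c_0$, Lemma 9 applies and shows that the counter reaches $T$ with probability at least $2/5$. With $A=1$, this gives $N_c\ge\kappa/(2K)$. For general $A$, Lemma 10 gives

$$N_h+8(32/A)^qN_c>P/2.\tag{14}$$

Put $B=\max(1,N_c/\kappa)$ and $A=\lceil2^{16}KB^{1/(q-1)}\rceil$. Then $A^{q-1}\ge64K\,32^qB$. If $A\le\kappa/K$, the second term in (14) is at most $P/4$, so $N_h>\kappa/(8KA)$. If $A>\kappa/K$, then $1>\kappa/(8KA)$. In both cases
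$$N_h+1\ge c_0\kappa B^{-1/(m-2)}.$$
Since $N_c/B\ge c_0\kappa$, (13) follows.

For $m\le2$, take $q=2$, $A=1$, $\psi=0$ and all $g_i=1$, with no locked index. Represent $f=\Theta+s$ using $h(C)=C_1$. The proofs of Lemmas 8 and 9 apply and give $N_c\ge T$. This is the smooth lower bound of [4], within our class. □

**Remark 1** (*Richer black-boxes*) The proofs use only the locality of the answers. Theorem 2 remains true if inner calls return derivatives of all orders, including the Hessians used for the variable metric in [17]. Outer calls at nonzero points may return the whole subdifferential.

## 7 Exchanging outer calls for inner calls

Inequality (13) leaves room for saving outer calls by exploring $c$ more widely. For $m=3$, any polynomial increase of the inner budget yields a polynomial saving.

**Theorem 3** (Three components) *Let $m=3$ and let $A\in[1,\kappa]$ be an integer. For every $n$, a deterministic method finds an $\varepsilon$-solution of every instance in the class with $O(\kappa A^5)$ inner and $O(\kappa/A+A\log\kappa)$ outer calls.*

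*Proof* The method keeps a center $x$, initially $\bar x$, and the maximum $\check h$ of all its cuts.

*Exploration.* Put $Z:=Dc(x)\mathbb B/(2A)+\mathbb B\subset\Re^3$. We build sets $\{x\}=X_0\subset\dots\subset X_A$. Each point $y$ in them carries a label $Q_y$ with $|Q_y-c(y)|\le2$, and $Q_x=c(x)$.

To form $X_{i+1}$, look for $y\in X_i$ and $|d|\le2$ such that $c_y(d)\notin Q+Z$ for every existing label $Q$. Add $y+d$ with label $c_y(d)$, and repeat as long as possible.

All these points lie within $2A$ of $x$. By (3), the labels lie in $c(x)+4A^2Z$. They are 1-separated in the norm with unit ball $Z$. The exploration therefore costs $O(A^6)$ inner calls.

For $y'\in X_A$ we have $Z\subset Dc(y')\mathbb B+2\mathbb B$. Together with (3), this gives the following property for $i<A$:

$$\text{given $z$ within 2 of $X_i$, one can compute $z'$ within 1 of $X_{i+1}$ with } |c(z')-c(z)|\le7.\tag{15}$$

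*Serious and null steps.* Let $C=c_y(d)$ minimize $\check h$ on
$$\Omega:=\{c_y(d):y\in X_A,\ |d|\le1\}\cap2R\mathbb B.$$
If $\check h(C)\le f(x)-2A$, make an outer call at $C$ and store the cut. If $h(C)\le f(x)-A$, move the center to $y+d$, which lowers $f$ by at least $A/2$, and explore again. Otherwise minimize the new model on the same $\Omega$.

There are $O(R/A)$ moves. By Lemma 2 with $a=A$, there are also $O(R/A)$ null steps in the whole run. Eventually, then, $\check h(C)>f(x)-2A$, so that $h>f(x)-2A$ on $\Omega$.

*Termination.* Set $z_0=x$. Given $z_i$ within 1 of $X_i$, with $i<A$, apply $\mathtt{Prox}(z_i)$. If it does not accept, its vector $d$ satisfies $h(c_{z_i}(d))<f(z_i)-800-|d|^2$. Put $z=z_i+d/\max(1,|d|)$. Convexity, (3) and $2\sqrt{800}>56$ give $f(z)\le f(z_i)-55$. By (15), we obtain $z_{i+1}$ within 1 of $X_{i+1}$ with $f(z_{i+1})\le f(z_i)-48$.

If $z_A$ were reached, $\Omega$ would contain a point where $h\le f(x)-48A+1/2$, which is impossible. Hence a point is accepted after at most $A$ applications of $\mathtt{Prox}$. All of them take place in the initial level set, so each costs $O(\log\kappa)$ outer calls. □

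Taking $A=\lceil\kappa^{\alpha/5}\rceil$ gives the upper bound $O(\kappa^{1-\alpha/5})$ stated in Sect. 1.

## 8 Concluding remarks

For large $n$, and among methods making $O(\kappa)$ inner calls, the least worst-case number of outer calls is as follows.

| Components | Outer calls | Method giving the upper bound |
|---|---|---|
| $m=2$ | $O(\log^2\kappa)$ | Theorem 1 |
| $m=3$ | $\Theta(\kappa)$ | Composite bundle with all cuts |
| fixed $m\ge4$ | $\Omega(\kappa)$ and $O(\kappa\log\kappa)$ | Repeated $\mathtt{Prox}$ |

The location of the threshold is visible in the construction. A locked link uses up a decrease of order $A$, while its key is hidden among order $A^{m-1}$ positions. The search costs more than the descent exactly when $m\ge3$.

Several gaps remain. We do not know whether $\log^2\kappa$ is the right order for $m=2$. For $m=3$, the exchange exponent is located only between $1/5$ and $1$. We make no claim that (13) is tight for large inner budgets. Our results count oracle calls and say nothing about arithmetic cost or numerical performance.

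*Comparison with [15].* Li and Pan also arrange convex problems in succession, so that progress in one activates the next. Each of their blocks has its own coordinates, and the number of nonsmooth variables grows with $1/\varepsilon$. This yields the larger order $\varepsilon^{-4}$, for a single black-box. Here all the convex problems share one norm on $\Re^3$, and the smooth part can be queried separately. The keys make outer calls necessary even with that extra access.
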